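# Oblique Decision Trees from Quadratically Fewer ReLU Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many ReLU neurons are needed to realize an oblique decision tree. Lee & Jaakkola (2020) proved that these trees and locally constant networks define the same functions, using $n=2^T-1$ neurons for a tree of depth $T$. We show that in any fixed dimension $D$, $O(\sqrt n)$ neurons give an exact representation whenever the upper half of the tree is in general position. This order is optimal, and the dependence on $D$ is polynomial. Without any assumption on the tree, $(1+o(1))\sqrt{2nD}$ neurons achieve arbitrarily small error as $n/D\to\infty$, and the constant $\sqrt2$ is optimal. For trees with coordinate cuts, we determine the worst-case cost of exact representation in all dimensions: it is $\Theta(\sqrt{n\min\{n,D\}})$.

## 1 Introduction

An oblique decision tree routes its input through a sequence of linear tests and returns the value stored at a leaf. A locally constant network (LCN) runs a densely connected ReLU network and returns a function of its activation pattern or, equivalently, of the input gradients of its neurons. Lee & Jaakkola (2020) introduced LCNs and proved that the two models define the same class of functions.

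The two directions of their equivalence have very different costs. An LCN with $M$ neurons is a tree of depth $M$, whereas a tree of depth $T$ becomes an LCN with $n=2^T-1$ neurons, one per split. They obtain smaller networks for trees whose weights satisfy strong linear constraints. This leaves open whether a tree with unrelated weights needs a neuron for each split.

In this work, we show that it does not. If the splits in the upper half of a tree on $\mathbb R^D$ are in general position, then an LCN with
$$O\big(D\sqrt{\lambda n}\big)\text{ neurons},\qquad \lambda=\min\{D,\;T\log(2D)\},$$
agrees with the tree at every input, including those on decision boundaries (Theorem 3). The hypothesis concerns only $O(\sqrt n)$ of the splits and holds for almost every tree. The idea is to let the lower subtrees share neurons. Since ReLU networks are continuous, they cannot switch abruptly between subtrees, and several subtrees compete for the shared neurons near a boundary. We resolve these conflicts with a schedule that the network executes exactly.

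Three further results describe the limits of such compression.

- Every tree is approximated arbitrarily well by LCNs with $(1+o(1))\sqrt{2nD}$ neurons as $n/D\to\infty$ (Theorem 7).
- A generic tree whose splits all affect the output needs $\sqrt{2nD}-D$ neurons, even for approximation (Theorem 8). Hence Theorem 7 has the optimal constant, and Theorem 3 has the optimal order for fixed $D$.
- For coordinate cuts, exact representation costs $\Theta(\sqrt{n\min\{n,D\}})$ neurons in the worst case (Theorem 10). For large $n$ and $D$, this exceeds the bound given by counting parameters.

The savings in Theorem 3 do not rely on a large output table. A small network reading the gradients can replace it (Theorem 11).

## 2 Related Work

Translations of trees into networks go back to Sethi (1990) and Brent (1991). Later ones include neural random forests (Biau et al., 2019), LCNs, and the exact ReLU encoding of Panda et al. (2026). All of these use at least one neuron per split. We borrow one device from Panda et al.: our measure of how far an input is from a cell equals their leaf score, up to sign and a common shift. Kumar (2026) studies a different cost, the norm of shallow networks that approximate trees.

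Square-root savings from storing data in connections are classical for threshold circuits (Nechiporuk, 1964; Lupanov, 1973) and for memorizing finite samples (Huang, 2003; Yun et al., 2019). Theorem 7 follows that approach. The closest exact result we know is due to Daubechies et al. (2022), who represent univariate linear splines with $n$ breakpoints using $O(\sqrt n)$ neurons. They let well-separated intervals share a neuron, which essentially gives the case $D=1$ of Theorem 3. In higher dimensions a cell can touch many others, and we make the sharing depend on the input. Our schedules use a random expansion argument familiar from conflict resolution (Komlós & Greenberg, 1985), shared memory simulation (Upfal & Wigderson, 1987), and batch codes (Ishai et al., 2004).

Our lower bounds adapt two methods from algebraic complexity. Theorem 8 counts independent parameters, as in Paterson & Stockmeyer (1973). Theorem 10 counts linearly independent products, following Shoup & Smolensky (1996) and Raz (2010); see also Kumar & Volk (2019). That method is usually applied at small depth. We apply it at arbitrary depth by first differentiating the network with respect to the thresholds of the tree.

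## 3 Methodology

We fix notation in §3.1, construct exact representations in §3.2, and approximate arbitrary trees in §3.3. We then prove optimality in §3.4, treat coordinate cuts in §3.5, and remove the output table in §3.6.

### 3.1 Notation and basics

We write $\xi_+=\max(0,\xi)$, $[k]=\{1,\dots,k\}$, and $y=(y_0,\dots,y_D)=(1,x)$ for $x\in\mathbb R^D$. Logarithms are binary. From here on, all constants in $O(\cdot)$ are absolute.

**Networks.** A densely connected network with $M$ neurons is given by $V\in\mathbb R^{M\times(D+1)}$ and a strictly lower triangular $A\in\mathbb R^{M\times M}$:
$$z=Vy+Aa,\qquad a_i=(z_i)_+,\qquad o_i=\mathbb I[z_i\ge0].\tag{1}$$
An LCN is a function $x\mapsto g(o)$, where $g:\{0,1\}^M\to\mathbb R^L$ is a table. This is the canonical architecture of Lee & Jaakkola (2020). We call neuron $i$ *active* if $o_i=1$.

Regard a pattern $\sigma\in\{0,1\}^M$ as a diagonal matrix, and define
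$$Z^\sigma=V+A\sigma Z^\sigma,\qquad\text{that is,}\qquad Z^\sigma=(I-A\sigma)^{-1}V.\tag{2}$$
The entries of $Z^\sigma$ are integer polynomials in the parameters. Its row $Z_i^\sigma$ depends on $\sigma$ only through $\sigma_1,\dots,\sigma_{i-1}$, and $z_i=Z_i^\sigma y$ whenever $o$ agrees with $\sigma$ in these positions.

A *signal* is a linear combination of the coordinates of $y$ and the outputs of neurons already built. Forming a signal costs no neuron. For signals $\xi,\xi'$, each of $|\xi|=2\xi_+-\xi$ and $\min(\xi,\xi')=\xi-(\xi-\xi')_+$ costs one neuron. Once $\xi_+$ is built, $(-\xi)_+=\xi_+-\xi$ is a signal.

**Trees.** A tree of depth $T$ is a complete binary tree with leaf values in $\mathbb R^L$. Each decision node $u$ has a *split* $h_u(y)=\beta_uy_0+\omega_u^\top(y_1,\dots,y_D)$ and sends the input right when $h_u(y)\ge0$. *Constant* splits, with $\omega_u=0$, are allowed, so unbalanced trees are included. The root has depth $0$.

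**Definition 1.** An LCN *represents* a tree on $\mathcal X\subseteq\mathbb R^D$ if they agree at every point of $\mathcal X$. A tree is *approximable with $M$ neurons* if, for every Borel probability measure on $\mathbb R^D$ and every $\varepsilon>0$, some LCN with $M$ neurons disagrees with it with probability at most $\varepsilon$.

In the second notion, $M$ depends on neither the measure nor $\varepsilon$.

### 3.2 Exact representation

For nonempty $\mathcal X$, let $\widehat{\mathcal X}$ be the closure of $\{(1,x)/\|(1,x)\|_1:x\in\mathcal X\}$. This set is compact even when $\mathcal X=\mathbb R^D$.

**Definition 2.** A family of splits is in *general position on $\mathcal X$* if at most $D$ of its nonconstant members vanish at any one point of $\widehat{\mathcal X}$.

On $\mathbb R^D$, this holds when the coefficient vectors are generic. On a bounded domain it holds for arbitrary weights and almost all biases. Indeed, any $D+1$ weight vectors satisfy a linear relation, and a common zero would force the same relation on the biases.

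**Theorem 3.** *Consider a tree of depth $T$ whose splits of depth less than $T/2$ are in general position on $\mathcal X$. It is represented on $\mathcal X$ by an LCN with*
$$O\big(D\sqrt{\lambda\,2^T}\big)\text{ neurons},\qquad\lambda=\min\{D,\;T\log(2D)\}.$$

The construction has a combinatorial part and a neural part. A *round* is a map $\pi$ from $[k]$ to a finite set of *slots*. It acts on $P\subseteq[k]$ by removing the smallest element from each occupied slot:
$$\pi[P]=\{j\in P:\ \pi(j')=\pi(j)\text{ for some }j'\in P\text{ with }j'<j\}.$$
Note that $P\subseteq P'$ implies $\pi[P]\subseteq\pi[P']$. A sequence of rounds $\pi_1,\dots,\pi_\ell$ is a *$p$-schedule* if $\pi_\ell[\cdots\pi_1[P]\cdots]$ is empty whenever $|P|\le p$. We write $R$ for the total number of slots over all rounds.

**Lemma 4.** *For all $k,p\ge1$, there is a $p$-schedule on $[k]$ with $R\le6p$ and*
$$\ell\le\min\{p,\ (\lceil\log k\rceil+4)(\lceil\log p\rceil+1)\}.$$

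The proof is in Appendix A.1. To use a schedule, we divide a tree into a *top tree* with leaves $1,\dots,k$ and the subtrees hanging from these leaves. The *cell* $C_j\subseteq\mathbb R^{D+1}$ is the closed cone given by $h_u\ge0$ at the right turns and $h_u\le0$ at the left turns on the path to $j$.

**Proposition 5.** *Divide a tree, not necessarily complete, in this way. Suppose that each subtree has at most $s$ splits and that each point of $\widehat{\mathcal X}$ lies in at most $p$ cells. Given a $p$-schedule with $\ell$ rounds and $R$ slots, the tree is represented on $\mathcal X$ by an LCN with at most $7D\ell k+Rs$ neurons.*

*Proof.* Eq. (1) makes sense for all $y\in\mathbb R^{D+1}$. Every signal is continuous and positively homogeneous, so rescaling $y$ preserves the activation pattern. We may therefore work on $\widehat{\mathcal X}$.

With $D$ neurons we form $N=y_0+\sum_{c\ge1}|y_c|$, which equals $1$ on $\widehat{\mathcal X}$. We also build $(h_u)_+$ for the $k-1$ top splits. Let $\delta_j^1$ be the sum of $(-h_u)_+$ over the right turns and $(h_u)_+$ over the left turns on the path to $j$. This signal is nonnegative and vanishes exactly on $C_j$. Denote the splits of subtree $j$ by $h_{j,1},\dots,h_{j,s}$, padding with zeros.

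*Step 1: one round.* Suppose that nonnegative signals $\delta_j^r$ have been built, and put $P^r(y)=\{j:\delta_j^r(y)=0\}$. Choose $K>1$ so that
$$\text{for every }y\in\widehat{\mathcal X}\text{ there is }y^*\in\widehat{\mathcal X}\text{ with }\{j:K\delta_j^r(y)\le1\}\subseteq P^r(y^*).\tag{3}$$
Such a $K$ exists. If $Q\subseteq[k]$ is contained in no $P^r(y^*)$, then $\max_{j\in Q}\delta_j^r$ is positive on the compact set $\widehat{\mathcal X}$, and so has a positive minimum. We take $1/K$ below all these finitely many minima.

For each $j$, build
$$
\begin{aligned}
\mu_j&=\min\big(\{N\}\cup\{\delta_{j'}^r:\ j'<j,\ \pi_r(j')=\pi_r(j)\}\big),\\
f_j^r&=(K\mu_j-N)_+,\\
\psi_j&=K\delta_j^r+(N-K\mu_j)_+,\\
G_{j,c}&=(N+y_c-2\psi_j)_+-(N-2\psi_j)_+\qquad(0\le c\le D),\\
\delta_j^{r+1}&=\delta_j^r+f_j^r.
\end{aligned}
$$
The $\mu_j$ are running minima within a slot, so each costs at most one neuron. In total we use at most $D+4$ neurons per $j$. Since $|y_c|\le1$, the vector $G_j$ equals $y$ when $\psi_j=0$ and equals $0$ when $\psi_j\ge1$.

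For each slot $b$ of this round and each $i\in[s]$, add a neuron with pre-activation
$$\sum_{j:\,\pi_r(j)=b}h_{j,i}(G_j).\tag{4}$$

*Step 2: when a slot is correct.* Suppose that $\delta_j^r(y)=0$ and that the neuron $f_j^r$ is active, so $K\mu_j\ge1$. Then $\psi_j=0$. An earlier index $j'$ in the same slot has $\psi_{j'}\ge K\delta_{j'}^r\ge K\mu_j\ge1$. A later one has $\mu_{j'}=0$, so again $\psi_{j'}\ge1$. Hence, in the slot of $j$, Eq. (4) equals $h_{j,i}(y)$ for every $i$.

*Step 3: progress.* Fix $y$, and take $y^*$ from Eq. (3). If $j\in P^{r+1}(y)$, then $\delta_j^r(y)=0$ and $\mu_j(y)\le1/K<N$. Thus some earlier $j'$ in the same slot has $K\delta_{j'}^r(y)\le1$. Both $j$ and $j'$ belong to $P^r(y^*)$, which proves
$$P^{r+1}(y)\subseteq\pi_r[P^r(y^*)].$$
All the sets $P^1(y)$ have size at most $p$. By induction and monotonicity, each $P^{r+1}(y)$ lies in $\pi_r[\cdots\pi_1[P]\cdots]$ for some $P$ with $|P|\le p$. Therefore $P^{\ell+1}(y)$ is empty.

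*Step 4: decoding.* The activation bits of the top neurons identify the top leaf $j$ reached by the input. We have $\delta_j^1(y)=0$ and $\delta_j^{\ell+1}(y)>0$, so some $f_j^r$ is active. The activation pattern reveals the first such $r$, and for this $r$ we still have $\delta_j^r(y)=0$. By Step 2, the bits in slot $\pi_r(j)$ are $\mathbb I[h_{j,i}(y)\ge0]$ for $i\in[s]$. The pattern thus determines the leaf, and the table outputs its value.

The number of neurons is at most $D+k+\ell k(D+4)+Rs\le7D\ell k+Rs$. ∎

*Proof of Theorem 3.* If $2^T<\lambda$, apply Proposition 5 with $k=\ell=R=1$, which uses at most $8D$ neurons. Otherwise, divide the tree at depth $t=\lfloor\frac12\log(2^T/\lambda)\rfloor\le T/2$. Replace each constant top split by the child it always selects. Then
$$k\le\sqrt{2^T/\lambda},\qquad s\le2\sqrt{\lambda2^T}.$$
If $y\in\widehat{\mathcal X}$ lies in $p'$ cells, the paths to these cells branch at $p'-1$ nodes, and $h_u(y)=0$ at each of them. General position gives $p'\le D+1$. Lemma 4 provides a $(D+1)$-schedule with $\ell=O(\lambda)$ and $R=O(D)$, and Proposition 5 gives the bound. ∎

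**Remark 6.** Suppose that a tree of depth $T$ has only $n\ge1$ nonconstant splits, all in general position. Remove the constant splits, and let the top tree consist of the nodes whose subtrees have more than $s=\lceil\sqrt{\lambda nT}\rceil$ splits. There are at most $n/s$ such nodes per level, so $k\le nT/s+1$. The same proof gives $O(D\sqrt{\lambda nT})$ neurons. (If $\lambda>nT$, use one neuron per split.)

### 3.3 Approximation of arbitrary trees

When errors on a set of small probability are allowed, the conflicts near boundaries can be ignored. General position is then unnecessary, and almost every connection of the network can store a coefficient of the tree.

**Theorem 7.** *Let $\rho=2^T/D\ge1$. Every tree of depth $T$ on $\mathbb R^D$ is approximable with*
$$\big(1+O(\rho^{-1/12})\big)\sqrt{2D\,2^T}\ \text{ neurons}.$$

Each lower subtree is stored in its own block of the triangular matrix $A$. A much smaller network selects the block to be read. The details are in Appendix A.3.

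### 3.4 Optimality

Call a split *visible* if there is a ball centered on its hyperplane such that the tree takes two different constant values on the two open half-balls.

All splits are visible when the leaf regions have nonempty interiors and the leaf values are distinct. To see this, take a small ball around a generic point of the hyperplane, inside the region of its node. The condition on the regions holds for a nonempty open set of coefficients.

**Theorem 8.** *Suppose that the split coefficients of a tree are algebraically independent over $\mathbb Q$, as is true for almost all coefficients. If the tree has $n$ visible splits and is approximable with $M$ neurons, then*
$$MD+\binom M2\ge nD,\qquad\text{and hence}\qquad M\ge\sqrt{2nD+D^2}-D.$$

*Proof.* Take a sequence of LCNs with $M$ neurons whose errors under the standard Gaussian measure tend to zero.

Multiplying the incoming parameters of a neuron by a positive number, and dividing its outgoing weights by that number, preserves the pattern. Doing this for the neurons in order, we put one incoming parameter of each neuron in $\{0,1,-1\}$. Along a subsequence, the positions and values of these parameters are fixed. This leaves $W=MD+\binom M2$ free parameters. Along a further subsequence, each row $Z_i^\sigma$ is either always zero, or never zero with $Z_i^\sigma/\|Z_i^\sigma\|$ convergent.

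We claim that every visible $h_u$ is proportional to one of these limits. Otherwise, the ball witnessing visibility contains a point of the hyperplane at which none of the limits vanishes. On a fixed small ball around this point, every $\mathbb I[Z_i^\sigma y\ge0]$ is then constant for all sufficiently late networks. By induction on $i$, their activation patterns are constant on that ball. Their errors are therefore bounded away from zero, a contradiction.

Consequently, for each visible $u$ there are $\sigma$ and $i$ with
$$\omega_{u,c}/\beta_u=\lim Z_{i,c}^\sigma/Z_{i,0}^\sigma\qquad(c\in[D]).$$
The quotients on the right are $nD$ rational functions over $\mathbb Q$ in $W$ variables. If $nD>W$, they satisfy a nonzero polynomial relation over $\mathbb Q$. This relation passes to the limit, contradicting the algebraic independence of the numbers $\omega_{u,c}/\beta_u$. ∎

**Remark 9.** With one hidden layer, $Z_i^\sigma=V_i$ for all $\sigma$, and the proof gives $M\ge n$. The construction of Lee & Jaakkola (2020) is thus optimal among networks with one hidden layer.

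### 3.5 Coordinate cuts

A *coordinate cut* is a split of the form $\pm(x_c-\tau)$. A tree with $n$ such cuts has only $n$ real split parameters, which suggests a cost of about $\sqrt n$ neurons. The true cost is larger.

**Theorem 10.**

1. *Every tree or ensemble of trees with $n$ coordinate cuts in total is represented on $\mathbb R^D$ by an LCN with $O(\sqrt{n\min\{n,D\}})$ neurons. No assumption on depth or position is needed.*
2. *For all $D,T\ge1$, some tree of depth $T$ with coordinate cuts and binary labels needs at least $\frac1{31}\sqrt{2^T\min\{2^T,D\}}$ neurons to be represented on $\mathbb R^D$.*

In the tree used for the lower bound, many cells meet along a common face, and each cell searches a different coordinate. Continuity forces the network to carry out all these searches simultaneously on that face. Appendix A.4 shows that their costs add up, to within a constant factor.

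### 3.6 Standard locally constant networks

The standard architecture of Lee & Jaakkola (2020) replaces the table by a fully connected network $g_\phi$. As in their implementation, $g_\phi$ receives the gradient $\nabla_xa_i$ and the offset $a_i-x^\top\nabla_xa_i$ of each neuron, computed with the convention $\partial a_i/\partial z_i=o_i$. Their equivalence proof obtains $g_\phi$ by interpolating up to $2^M$ values. Our construction admits a much smaller output network.

**Theorem 11.** *The representation in Theorem 3 can be realized in the standard architecture, with a ReLU network $g_\phi$ of constant depth and $O\big((D\sqrt\lambda+L)\,2^{T/2}\big)$ neurons.*

The proof is in Appendix A.5. For fixed $D$ and $L$, the whole model therefore has $O(2^{T/2})$ neurons.

## 4 Discussion and conclusion

In fixed dimension, a generic oblique tree with $n=2^T-1$ visible splits needs $\Theta(\sqrt n)$ neurons. For approximation, the optimal network has asymptotically as many parameters as the splits have degrees of freedom.

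Two questions about exact representation remain open. First, the bounds of Theorems 3 and 8 differ by a factor of order $\sqrt{D\lambda}$ when $2^T\ge D$. Second, we have not proved a square-root bound for all degenerate oblique trees, since Proposition 5 weakens when many cells share a point. Our results also concern size alone: they do not bound the weights, and they do not show that training finds these networks.

## A Proofs

### A.1 Proof of Lemma 4

A round with one slot removes one element from every nonempty set, so $p$ such rounds form a $p$-schedule. It remains to prove the second bound on $\ell$ when $p>m:=\lceil\log k\rceil+4$.

Fix an integer $w\ge m$ and put $b=\lceil2w/m\rceil$, so that $2w\le mb\le3w$. Choose $m$ independent, uniformly random maps $\pi_i:[k]\to[b]$. Fix $Q\subseteq[k]$ of size $w$, and sets $S_i\subseteq[b]$ with $\sum_i|S_i|\le w$. By the AM–GM inequality,
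$$\Pr[\pi_i(Q)\subseteq S_i\text{ for all }i]=\prod_i(|S_i|/b)^w\le\Big(\frac w{mb}\Big)^{mw}\le2^{-mw}.$$
There are at most $k^w2^{3w}$ choices of $Q$ and $(S_i)$, and $k^w2^{3w}2^{-mw}<1$. Hence some choice of maps satisfies $\sum_i|\pi_i(Q)|>w$ for every $Q$ of size $w$.

These $m$ rounds reduce every set of size at most $2w$ to size less than $w$. Indeed, suppose that a subset $Q$ of size $w$ survives. Round $i$ then removes at least $|\pi_i(Q)|$ elements, so the original set has more than $2w$ elements.

Let $d$ be least with $m2^d\ge p$. Use these blocks of rounds for $w=m2^{d-1},\dots,2m,m$, and finish with $m$ rounds of one slot. This is a $p$-schedule with $m(d+1)\le m(\lceil\log p\rceil+1)$ rounds and at most $3m(2^d-1)+m<6p$ slots. ∎

### A.2 Computing with bits

A *bit* is a signal with values in $\{0,1\}$ on the inputs under consideration. The conjunction of bits $\xi_1,\dots,\xi_r$ is the single neuron $(\sum_i\xi_i-r+1)_+$, and negation is free. The following lookup construction is standard.

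**Lemma 12.** *Every real function $F$ of $t$ bits can be computed in two layers with $O(2^{t/2})$ neurons.*

*Proof.* After an affine rescaling, $F$ takes values in $[0,1]$. Divide the bits into two halves, and build the indicators $e_\alpha$ and $e'_\gamma$ of all possible values of each half. Then
$$F=\sum_\gamma\Big(\sum_\alpha F(\alpha,\gamma)e_\alpha+e'_\gamma-1\Big)_+.\qquad∎$$

### A.3 Proof of Theorem 7

**Reductions.** Fix a probability measure. Each of the following steps introduces arbitrarily small error.

First, raise all biases by a small $\eta>0$. Decisions change only on the sets $\{-\eta\le h_u<0\}$, whose probabilities tend to zero with $\eta$. By avoiding countably many values of $\eta$, we ensure that the zero sets of the new splits have probability zero.

Second, restrict to a large cube whose lowest corner is not a zero of any split, and translate that corner to the origin. We may now assume $x\in[0,B]^D$, $h_u(y)\ne0$, and $\beta_u\ne0$ for all $u$.

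Third, allow step gates $\mathbb I[\xi\ge0]$ at a cost of two neurons each. At the end, replace every such gate by $(K'\xi+1)_+-(K'\xi)_+$. For each fixed input, induction over the gates shows that all values are unchanged once $K'$ is large enough. The value of the gate is then also the activation bit of its second neuron. The probability of any discrepancy therefore tends to zero as $K'\to\infty$.

**Parameters.** Let $w=2^{T-t}$ be the largest power of two not exceeding $D\rho^{5/12}$. Put
$$k=2^t=\Theta(\rho^{7/12}),\qquad m=\lceil w/D\rceil=\Theta(\rho^{5/12}).$$
Let $H$ be least with $\binom H2m\ge k$. Then $H\le2+\sqrt{2k/m}=O(\rho^{1/12})$.

**The first $t$ decisions.** Put $t_1=\max\{0,\lfloor\frac12\log(k/D)\rfloor\}$. Evaluate the first $t_1$ levels with step gates, and form the indicator $e_v$ of each node $v$ at depth $t_1$. Build the products $e_vx_c=(x_c-B(1-e_v))_+$.

For each position $i$ in the next $t-t_1$ levels, apply a step gate to the signal $\sum_ve_vh_{v,i}(y)$, where $h_{v,i}$ is the split in that position below $v$. Conjunctions then indicate which of the $2^{t-t_1}$ continuations is taken. Each of the first $t$ decisions is a sum of indicators. The total cost is
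$$O(D2^{t_1}+2^{t-t_1})=O(\sqrt{Dk}+D).$$

**The remaining splits.** Build $H$ layers, each with $m$ groups of $D$ neurons. Label the groups within a layer by distinct binary strings $\gamma$ of length $\lceil\log(2m)\rceil$. Assign to each node $j$ of depth $t$ its own triple $(\alpha_j,\gamma_j,\alpha'_j)$ with $1\le\alpha_j<\alpha'_j\le H$. We call group $\gamma_j$ in layer $\alpha_j$ the *source* of $j$, and layer $\alpha'_j$ its *sink*.

By Lemma 12, we can compute the following control bits as functions of the node $j$ reached by the input.

- The bit $\chi_\alpha$ is $1$ exactly when $\alpha=\alpha'_j$.
- For each string position $r$ and $b\in\{0,1\}$, the bit $\nu_{\alpha,r,b}$ is $0$ exactly when either $\alpha=\alpha'_j$, or $\alpha=\alpha_j$ and $b=\gamma_j(r)$.

These bits cost $O(H\sqrt k\log(2m))=O(\rho^{3/8}\log(2\rho))$ neurons. The signal $\nu_{\alpha\gamma}=\sum_r\nu_{\alpha,r,\gamma(r)}$ is zero for the source and throughout the sink, and is at least $1$ elsewhere.

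Give neuron $c$ of group $\gamma$ in layer $\alpha$ the pre-activation
$$z_{\alpha\gamma c}=x_c+\chi_\alpha-K\nu_{\alpha\gamma}+\sum_{\tilde\alpha<\alpha}\sum_{\tilde\gamma,\tilde c}A^{\alpha\gamma c}_{\tilde\alpha\tilde\gamma\tilde c}\,a_{\tilde\alpha\tilde\gamma\tilde c}.$$
The weights in the sum are chosen below. We then take $K>B(1+DA_{\max})$, where $A_{\max}$ is their largest absolute value. By induction over the layers preceding the sink, the source outputs $x$ and all other groups in these layers output zero. In the sink, therefore,
$$z_{\alpha'_j\gamma c}=1+x_c+\sum_{\tilde c}A^{\alpha'_j\gamma c}_{\alpha_j\gamma_j\tilde c}\,x_{\tilde c}.$$
The weights in this formula belong to $j$ alone, and they can produce any affine function with constant term $1$. The sink has $mD\ge w$ neurons, so we can assign one to each of the $w-1$ splits $u$ below $j$ and make its pre-activation $h_u/\beta_u$. The activation pattern now determines $j$ and all subsequent decisions, whatever happens in later layers.

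**Size.** Since $km\le\rho+k$, the $H$ layers contain
$$HmD\le D\sqrt{2km}+2mD\le D\sqrt{2\rho}+O(D\rho^{5/12})$$
neurons. All other parts contribute $O(D\rho^{5/12})$. Since $D\sqrt{2\rho}=\sqrt{2D2^T}$, the theorem follows. ∎

### A.4 Proof of Theorem 10

**Upper bound.** Group the cuts by coordinate and sign. There are at most $\min\{n,2D\}$ nonempty groups.

For a group of $n_i$ cuts, form a complete binary search tree on the corresponding signed coordinate. Use fewer than $2n_i$ distinct thresholds, including those of the group, and distinct leaf values. This univariate tree is in general position. By Theorem 3 with $D=1$, the pattern of $O(\sqrt{n_i})$ neurons determines the outcome of every cut in the group. Finally, Cauchy–Schwarz gives $\sum_i\sqrt{n_i}\le\sqrt{n\min\{n,2D\}}$.

**The tree for the lower bound.** Let $q$ be the largest power of two with $2q-1\le D$ and $2q\le2^T$, and put $m=2^T/q-1$. Then
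$$q\ge\tfrac14\min\{D,2^T\},\qquad m\ge2^{T-1}/q.\tag{5}$$
The first $\log q$ levels use the $q-1$ tests $x_c\ge0$ for $q<c<2q$, one per node. Below them, subtree $j\in[q]$ performs a binary search on $x_j$, with thresholds $\tau_{j,1}<\dots<\tau_{j,m}$ and alternating labels. Choose all $qm$ thresholds algebraically independent over $\mathbb Q$.

Suppose that an LCN with $M$ neurons represents this tree. Setting the unused coordinates to zero, we may assume $y\in\mathbb R^{2q}$. For $\iota\in[m]^q$, let
$$x^\iota=(\tau_{1,\iota_1},\dots,\tau_{q,\iota_q},0,\dots,0),\qquad y^\iota=(1,x^\iota),\qquad w^\iota=(y^\iota,a(x^\iota))\in\mathbb R^{M+2q}.$$

**Step 1: each threshold appears at $x^\iota$.** Fix $\iota$ and $j$, and write $h(y)=y_j-\tau_{j,\iota_j}y_0$. We claim that there are $\sigma$, $i$, and $\kappa\ne0$ with
$$Z_i^\sigma=\kappa h,\qquad\sigma Z^\sigma y^\iota=a(x^\iota).\tag{6}$$

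Arbitrarily near $x^\iota$, there is a point $x'$ with $h(1,x')=0$ in the interior of the region of subtree $j$. We can choose it so that, among the finitely many rows $Z_i^\sigma$, only multiples of $h$ vanish there. Perturb its $j$th coordinate slightly in both directions, so that all other rows keep their signs. The two resulting points have different labels, and hence different patterns.

Let $\sigma$ be one of these patterns, and let $i$ be the first position where they differ. The row $Z_i^\sigma$ gives $z_i$ at both points and separates them, so it is a nonzero multiple of $h$. Now let the points tend to $x^\iota$. Some pair $(\sigma,i)$ occurs infinitely often, and continuity of $a$ gives the second identity in Eq. (6).

By Eq. (2), every $Z_i^\sigma$ lies in the row space of $V$. The $q$ forms $h$ associated with one $\iota$ are linearly independent, so $M\ge q$.

**Step 2: differentiation.** Let $\mathbb F$ be the field generated over $\mathbb Q$ by the thresholds and the network parameters. A *derivation* of $\mathbb F$ is an additive map $\partial:\mathbb F\to\mathbb F$ satisfying the product rule. In characteristic zero, the partial derivatives with respect to a transcendence basis extend to derivations of the whole field (Lang, 2002, Chapter VIII, §5). Since the thresholds can be included in such a basis, there are derivations $\partial_{j,r}$ that send $\tau_{j,r}$ to $1$ and every other threshold to $0$.

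Applying any derivation entrywise to Eq. (2) gives
$$\partial Z^\sigma=(I-A\sigma)^{-1}\big(\partial V+(\partial A)\sigma Z^\sigma\big).$$
Take $\sigma,i,\kappa$ from Eq. (6), and apply row $i$ of this identity to $y^\iota$. Because $h(y^\iota)=0$, the left side becomes $-\kappa\,\partial\tau_{j,\iota_j}$. With $\Theta=[V\ \ A]$, we obtain
$$\partial\tau_{j,\iota_j}=(b^{\iota,j})^\top(\partial\Theta)\,w^\iota,\tag{7}$$
where $(b^{\iota,j})^\top$ is row $i$ of $-\kappa^{-1}(I-A\sigma)^{-1}$. The vector $b^{\iota,j}\in\mathbb R^M$ does not depend on $\partial$, and $w^\iota$ depends on neither $\partial$ nor $j$.

**Step 3: counting products.** Put $b^\iota=\sum_jb^{\iota,j}$, and define real bilinear forms $F_{j,r}(b,w)=b^\top(\partial_{j,r}\Theta)w$. Summing Eq. (7) over the subtrees gives
$$F_{j,r}(b^\iota,w^\iota)=\mathbb I[\iota_j=r].$$
For $\iota'\in[m]^q$, the polynomial $\prod_jF_{j,\iota'_j}$ therefore takes the value $\mathbb I[\iota=\iota']$ at $(b^\iota,w^\iota)$. So these $m^q$ polynomials are linearly independent. Each is homogeneous of degree $q$ in $b$ and of degree $q$ in $w$, whence
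$$m^q\le\binom{M+q-1}{q}\binom{M+3q-1}{q}\le\Big(\frac{e(M+3q)}q\Big)^{2q}.$$
Since $M\ge q$, we have $4M\ge M+3q\ge q\sqrt m/e$. Eq. (5) now yields
$$M\ge\frac{\sqrt{2^T\min\{D,2^T\}}}{4e\sqrt8}\ge\frac1{31}\sqrt{2^T\min\{D,2^T\}}.\qquad∎$$

### A.5 Proof of Theorem 11

The input of $g_\phi$ is the matrix $J=\sigma Z^\sigma$, where $\sigma=o(x)$. By Eq. (2),
$$V+AJ-J=(I-\sigma)Z^\sigma.$$
Row $i$ of this matrix, denoted $d_i$, is an affine function of $J$. It is zero if $o_i=1$. It is nonzero if $o_i=0$, because then $d_iy=z_i<0$. Since $d_i$ takes finitely many values, some linear functional $\theta_i$ has absolute value at least $1$ on all the nonzero ones. Thus
$$o_i=\big(1-(\theta_i(d_i))_+-(-\theta_i(d_i))_+\big)_+,$$
and $3M$ neurons recover the activation pattern.

We now implement Step 4 of Proposition 5. In the proof of Theorem 3, the lower subtrees are complete and have the same depth, so we number their splits in the same way.

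1. For each pair $(j,r)$, one conjunction indicates that the input reaches $j$ and that $r$ is the first round in which $f_j^r$ is active. This uses $\ell k$ neurons. Sums of these indicators identify the slot to be read.
2. Conjoin the indicator of each slot with each of its $s$ activation bits, and sum over the slots. With $Rs$ neurons, this gives the outcomes of all splits in the relevant subtree.
3. With $s+1$ conjunctions, indicate the path taken through that subtree. Each of the $T$ decisions of the original tree is now a sum of indicators.
4. Apply Lemma 12 to each coordinate of the leaf value, using $O(L2^{T/2})$ neurons.

This network has constant depth and $O((D\sqrt\lambda+L)2^{T/2})$ neurons. Only its first layer reads $J$, and any neuron output can be passed through a later layer by one ReLU. Removing skip connections therefore changes the size by a constant factor. ∎
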